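# Rarely Synchronized Index Policies: Optimal Regret from the Distribution-Dependent and the Distribution-Free Viewpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime index policies for $K$-armed bandits, such as the KL-UCB-Switch policy of Garivier, Hadiji, Ménard and Stoltz, update every index in every round. We ask what remains achievable when the arms share information only at prescribed times $T_1<T_2<\cdots$, and an index otherwise moves only when its own arm is pulled. We work with all distributions over $[0,1]$ and set $\beta=\limsup\ln T_{i+1}/\ln T_i$. For $K\ge3$, the optimal regret $\kappa\ln T$ is attainable if and only if $\beta\le2$. For $\beta>2$, the best guarantee is $c\,\kappa\ln T$, where
$$\beta=2+\frac{4(c-1)}{2-c\,(1-e^{-2/c})},$$
and attaining it requires randomization. For $K=2$, the condition for optimality becomes $\ln T_{i+1}=o(T_i)$. From the distribution-free viewpoint, a long interval between synchronizations costs a factor $\sqrt{\ln(T_{i+1}/T_i)}$. The two viewpoints conflict: for $K\ge3$, a worst-case regret $T^{1/2+o(1)}$ forces the factor $c$ up to $\beta$, and this value is attained.

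**Keywords:** $K$-armed stochastic bandits, index policies, synchronization, distribution-dependent bounds, distribution-free bounds

## 1. Introduction, Earlier Work, and Main Contributions

Since Gittins (1979), many bandit strategies have attached a number to each arm and pulled the arm with the largest one. A Gittins index is local: it stays frozen while its arm waits. The frequentist theory that began with Lai and Robbins (1985) kept the indices but largely gave up locality. Its indices read the current round, and sometimes the data of the other arms.

The KL-UCB-Switch policy of Garivier, Hadiji, Ménard and Stoltz (2022), cited below as GHMS, displays both situations. Its index is local when the horizon is known, and reads the current round otherwise. GHMS rule out a doubling trick as a bridge between the two. They observe that the rates $\sqrt T$ and $\ln T$ call for different regime lengths, $2^r$ and $2^{2^r}$, and that restarting spoils the constant in front of $\ln T$.

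A restart, however, combines two handicaps: it discards the data, and it leaves the indices untouched for a long time. We isolate the second. *If all data are kept, how rarely can the indices be redesigned, and what is the exact price of doing so more rarely?*

### 1.1 Literature Review

*Optimal index policies.* Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the optimal distribution-dependent regret $\kappa\ln T$. For all distributions over $[0,1]$, it is attained by IMED (Honda and Takemura, 2015) and by KL-UCB (Cappé et al., 2013, as analyzed by GHMS). The optimal distribution-free order $\sqrt{KT}$ is attained by MOSS (Audibert and Bubeck, 2009). Ménard and Garivier (2017) obtained both guarantees at once in exponential families, and GHMS did so over $[0,1]$. The anytime policies in this list use global information in every round.

*Indices that are never synchronized.* The closest work is by Gore and Kalyanakrishnan (2026). They consider indices that depend only on an arm's own history and are recomputed only when that arm is pulled. They rule out polylogarithmic regret by finding a two-armed run inside a three-armed one. Our lower bounds also transfer comparisons between bandit problems. They must in addition handle indices that know the whole common past, which is where the threshold $2$ comes from.

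*Restarts and batches.* Besson and Kaufmann (2018) show that restarting a strategy at times $T_0^{\beta^i}$ multiplies a logarithmic regret bound by at most $\beta^2/(\beta-1)$, a factor that is at least $4$. Batched strategies (Perchet et al., 2016) fix all pulls of a batch in advance. With data-dependent batch lengths, Jin et al. (2021) attain the Lai–Robbins constant in exponential families without knowing the horizon. Restarted local index policies and batched strategies on a fixed grid are both special cases of the policies studied here.

The *main contribution* of this article is the exact optimal distribution-dependent constant for every prescribed schedule. A *second contribution* is the price of a schedule from the distribution-free viewpoint, together with the exact constant that remains achievable when both viewpoints matter.

*Borrowed ideas.* Our policy combines the IMED comparison between $n\mathcal K_{\inf}$ and the logarithm of a pull count with the GHMS switch to mean-based indices for well-sampled arms. Describing an index policy by running minima is classical in the Gittins theory (see Weber, 1992). Our random threshold is in the spirit of randomized ski rental (Karlin et al., 1994).

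### 1.2 Outline of the Article

Section 2 describes the setting, the algorithm and the results. Section 3 collects the tools. Sections 4 and 5 prove the distribution-dependent upper and lower bounds. Section 6 proves the results that involve the distribution-free regret. Section 7 comments on the thresholds and on what remains open.

## 2. Setting, Algorithm, and Main Results

A bandit problem $\underline\nu$ consists of $K\ge2$ distributions $\nu_a$ over $[0,1]$. We denote their means by $\mu_a$, the largest mean by $\mu^\star$, an optimal arm by $a^\star$, and the gaps by $\Delta_a=\mu^\star-\mu_a$. The $n$-th pull of arm $a$ pays $X_{a,n}\sim\nu_a$, and all these rewards are independent.

The first $n$ rewards of arm $a$ have empirical distribution $\hat\nu_{a,n}$ and mean $\hat\mu_{a,n}$. We write $\hat\nu_a(t)$ and $\hat\mu_a(t)$ when $n$ is the number $N_a(t)$ of pulls of $a$ in the first $t$ rounds. The regret and the worst-case regret are
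$$R_T=\sum_a\Delta_a\,\mathbb E[N_a(T)],\qquad \overline R_T=\sup_{\underline\nu}R_T .$$

*The benchmarks.* Every strategy satisfies $\overline R_T\ge\frac1{20}\min\{\sqrt{KT},T\}$ (Auer et al., 2002). Let $\mathcal K_{\inf}(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean larger than $x$. It equals $+\infty$ for $x\ge1$. Set
$$\kappa(\underline\nu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_{\inf}(\nu_a,\mu^\star)} .$$
The **ratio** of a strategy is the smallest finite $c$ such that $\limsup R_T/\ln T\le c\,\kappa(\underline\nu)$ for all $\underline\nu$. It is $+\infty$ if there is no such $c$. By Burnetas and Katehakis (1996), every ratio is at least $1$.

*Synchronized index policies.* A schedule is a sequence of integers $0=T_0<T_1<T_2<\cdots$. Epoch $i$ consists of the rounds $t+1$ with $T_i\le t<T_{i+1}$. Let $\mathcal H_i$ be the record of all arms and rewards in the first $T_i$ rounds, and let $\xi$ be a random seed independent of the rewards. During epoch $i$, a synchronized index policy uses indices
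$$U_a(t)=u_{i,a,N_a(t)}\bigl(\xi,\mathcal H_i,X_{a,1},\dots,X_{a,N_a(t)}\bigr)\in[-\infty,+\infty].$$
In round $t+1$ it pulls an arm with the largest index, ties going to the smallest label.

The measurable functions $u_{i,a,n}$ are arbitrary and may depend on $K$ and on the schedule. The seed can carry both shared and private randomization. The policy is *deterministic* if it ignores $\xi$. Throughout,
$$\beta=\limsup_{i\to\infty}\frac{\ln T_{i+1}}{\ln T_i}\in[1,+\infty].$$

### 2.1 The Leader-Clock Algorithm

Assume $\beta<\infty$. We first ignore some synchronizations so that $T_1\ge(4K)^2$ and $T_{i+1}\ge2T_i$: after each retained time $T$, we retain the first one that is at least $2T$. Its predecessor in the original schedule is below $2T$, so $\beta$ does not increase.

The algorithm has one parameter, a bounded random variable $\Theta\ge1$ drawn once from the seed. In epoch $0$ it uses the index $-N_a(t)$. At time $T_i$, $i\ge1$, a most pulled arm $\ell$ becomes the *leader*, and the other arms become *challengers*. We set
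$$f_i=\lfloor T_i^{1/5}\rfloor,\qquad \delta_i=1/\ln T_i,\qquad m_i=\hat\mu_\ell(T_i),$$
$$h_i=\min\Bigl\{\Theta\ln T_i,\ \min_{a\ne\ell}N_a(T_i)\,\mathcal K_{\inf}\bigl(\hat\nu_a(T_i),m_i+\delta_i\bigr)\Bigr\}.$$
The number $h_i$ measures the evidence already collected against every challenger. During epoch $i$, the indices are as follows.

1. The leader has index $-\ln C(t)$, where $C(t)=T_i+N_\ell(t)-N_\ell(T_i)$. This count serves as a clock, and $N_\ell(t)\le C(t)\le t$.
2. A challenger with $N_a(t)>f_i$ has index $\hat\mu_a(t)-h_i$ if $\hat\mu_a(t)>m_i+\delta_i$, and $-\infty$ otherwise.
3. A challenger with $N_a(t)\le f_i$ computes $z_a(t)=N_a(t)\,\mathcal K_{\inf}(\hat\nu_a(t),m_i)$. Its index is the largest of the values available among
   - (a) $-z_a(t)$, always available;
   - (b) $1-h_i$, available if $z_a(t)\le\ln T_{i+1}-h_i$;
   - (c) $-\ln(T_{i+1}/2)$, available if $z_a(t)\le\Theta\ln T_{i+1}$.

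We call a pull made under rule 3 a *test*. Value (a) gives the usual exploration. Value (b) makes all challengers undergo further tests before one of them can displace the leader, and so stop the clock. Value (c) collects evidence for the next epoch.

### 2.2 Optimal Distribution-Dependent Bounds

Define
$$g(c)=2+\frac{4(c-1)}{2-c\,(1-e^{-2/c})},\qquad c\ge1 .$$
The denominator is positive and decreasing. Thus $g$ is an increasing bijection from $[1,\infty)$ onto $[2,\infty)$, and $g(c)\sim2c^2$ at infinity.

**Theorem 1 (Three arms or more).** *Let $K\ge3$. The smallest ratio of a synchronized index policy is*
$$1\ \text{ if }\beta\le2,\qquad g^{-1}(\beta)\ \text{ if }2<\beta<\infty,\qquad+\infty\ \text{ if }\beta=\infty .$$
*Among deterministic policies it is $\max\{1,(\sqrt{1+4\beta}-1)/2\}$. For $\beta<\infty$, Leader-Clock attains both values with suitable choices of $\Theta$.*

The schedule $T_i=2^{2^i}$, with about $\log_2\ln T$ synchronizations up to time $T$, therefore loses nothing. The schedule $\lceil2^{2.01^i}\rceil$ does lose.

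**Theorem 2 (Two arms).** *Let $K=2$. The smallest ratio is $1$ if $\ln T_{i+1}=o(T_i)$, and $+\infty$ otherwise.*

### 2.3 Distribution-Free Bounds and Simultaneous Guarantees

Following GHMS, let $\varphi(x)=\ln_+\bigl(x(1+\ln_+^2x)\bigr)$ and
$$V^{\rm KL}_{a,s,n}=\sup\Bigl\{x\in[0,1]:n\,\mathcal K_{\inf}(\hat\nu_{a,n},x)\le\varphi\bigl(\tfrac s{Kn}\bigr)\Bigr\},\qquad V^{\rm M}_{a,s,n}=\hat\mu_{a,n}+\sqrt{\tfrac1{2n}\varphi\bigl(\tfrac s{Kn}\bigr)} .$$
Let $V_{a,s,n}$ be $+\infty$ for $n=0$, the first quantity for $1\le n\le(s/K)^{1/5}$, and the second one otherwise. The anytime policy of GHMS takes $s=t$. We call *retuned KL-UCB-Switch* the synchronized policy that takes $s=T_{i+1}$ during epoch $i$.

**Theorem 3 (Distribution-free bounds).** *There is a numerical constant $c_0>0$ such that, for all $K\ge2$, all synchronized index policies and all $i\ge1$,*
$$\max_{T_i\le T\le T_{i+1}}\frac{\overline R_T}{\sqrt{KT}}\ \ge\ c_0\sqrt{\ln_+\frac{T_{i+1}}{K^3\,T_i}} .$$
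*Retuned KL-UCB-Switch satisfies $\overline R_T\le\bigl(44+2\sqrt{\ln(T_{i+1}/T)}\bigr)\sqrt{KT}$ whenever $T_i<T\le T_{i+1}$.*

These bounds match up to a numerical factor when $T_{i+1}\ge K^4T_i$.

**Theorem 4 (Both viewpoints at once).** *For $K\ge3$, every synchronized index policy with $\overline R_T\le T^{1/2+o(1)}$ has ratio at least $\beta$. For $K\ge2$, retuned KL-UCB-Switch has ratio at most $\beta$.*

In particular, the bi-optimality of GHMS (ratio $1$ and worst-case regret of order $\sqrt{KT}$) is achievable exactly when $T_{i+1}/T_i$ is bounded. The table compares the ratios for $K\ge3$ and $T_i=2^{\beta^i}$.

| | $\beta=2$ | $\beta=3$ | $\beta=6$ |
|---|---|---|---|
| Restarts (upper bound of Besson and Kaufmann) | 4 | 4.5 | 7.2 |
| Optimum subject to $\overline R_T\le T^{1/2+o(1)}$ | 2 | 3 | 6 |
| Optimum over deterministic policies | 1 | 1.30 | 2 |
| Optimum over all policies | 1 | 1.25 | 1.79 |

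## 3. Tools, Mostly Taken from the Literature

### 3.1 Deviations of $\mathcal K_{\inf}$

We use Hoeffding's maximal inequality,
$$\mathbb P\bigl[\exists n\ge N:|\hat\mu_{a,n}-\mu_a|>\delta\bigr]\le2e^{-2N\delta^2},$$
and three facts from GHMS (Sections 2.1 and 4.4). Here $\mathrm{kl}$ is the Bernoulli divergence.

- **(K1)** Let $\nu$ have mean $\mu$. On $(0,1)$, the function $\mathcal K_{\inf}(\nu,\cdot)$ is non-decreasing and left-continuous, and it vanishes up to $\mu$. For $\mu<x\le y<1$, we have $\mathcal K_{\inf}(\nu,x)\ge\mathrm{kl}(\mu,x)\ge2(x-\mu)^2$ and $\mathcal K_{\inf}(\nu,y)\ge\mathcal K_{\inf}(\nu,x)+2(y-x)^2$.
- **(K2)** If $0<\mu_a<1$ and $u\ge0$, then $\mathbb P[n\mathcal K_{\inf}(\hat\nu_{a,n},\mu_a)\ge u]\le e(2n+1)e^{-u}$.
- **(K3)** If $\mu_a<x<1$ and $k<\mathcal K_{\inf}(\nu_a,x)$, then $\mathbb P[\mathcal K_{\inf}(\hat\nu_{a,n},x)\le k]$ decays exponentially in $n$. (It is zero if $\mu_a=0$.)

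Mixing $\nu$ with a point mass at $1$ also shows that $\mathcal K_{\inf}(\nu,x)\le\ln\frac1{1-x}$. Equality holds for an arm that always pays $0$, which we call a *null arm*.

**Lemma 5.** *For $0<x<\mu_a$, let $Z_n=n\mathcal K_{\inf}(\hat\nu_{a,n},x)$ and*
$$W_a(x)=1+\sum_{n\ge1}n\,e^{Z_n}\mathbf 1\{Z_n>0\}.$$
*Then $W_a(x)$ is integrable, and $Z_n\le\ln W_a(x)$ for all $n$.*

*Proof.* The second claim is immediate. If $\mu_a=1$, all $Z_n$ vanish. Otherwise, (K1) and (K2) give $\mathbb P[Z_n>u]\le e(2n+1)e^{-u-2n(\mu_a-x)^2}$ for $u\ge0$. With $D=\ln\frac1{1-x}$,
$$\mathbb E\bigl[e^{Z_n}\mathbf 1\{Z_n>0\}\bigr]=\mathbb P[Z_n>0]+\int_0^{nD}e^u\,\mathbb P[Z_n>u]\,du\le e(2n+1)(1+nD)e^{-2n(\mu_a-x)^2}.$$
This remains summable after multiplication by $n$. ∎

**Lemma 6.** *Let $b$ be a sub-optimal arm and $c<\infty$. Suppose that for every $x\in(\mu_b,\mu^\star)$ there are an integrable variable $M$ and variables $B_T\ge0$ such that $\mathbb E[B_T]\le(c+o(1))\ln T$ and*
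$$N_b(T)\le M+\#\{n\ge1:n\mathcal K_{\inf}(\hat\nu_{b,n},x)\le B_T\}.$$
*Then $\limsup\mathbb E[N_b(T)]/\ln T\le c/\mathcal K_{\inf}(\nu_b,\mu^\star)$.*

*Proof.* Let $0<k<\mathcal K_{\inf}(\nu_b,x)$. The cardinality is at most $B_T/k+\#\{n:\mathcal K_{\inf}(\hat\nu_{b,n},x)\le k\}$, and the last term is integrable by (K3). Let $k\uparrow\mathcal K_{\inf}(\nu_b,x)$, and then $x\uparrow\mu^\star$. The last limit follows from left-continuity if $\mu^\star<1$, and from $\mathrm{kl}(\mu_b,x)\to\infty$ if $\mu^\star=1$. ∎

### 3.2 Estimates on the KL-UCB-Switch Index

GHMS prove that $V^{\rm KL}_{a,s,n}\le V_{a,s,n}\le V^{\rm M}_{a,s,n}$ for $n\ge1$. For $s\ge K$ and $T\ge1$, they also establish
$$\mathbb E\Bigl[\sup_{n\ge1}(\mu^\star-V_{a^\star,s,n})^+\Bigr]\le18\sqrt{K/s},\tag{1}$$
$$\sqrt{KT}+\sum_{a=1}^K\sum_{n=1}^T\mathbb E\Bigl[\bigl(V^{\rm M}_{a,T,n}-\mu_a-\sqrt{K/T}\bigr)^+\Bigr]\le7\sqrt{KT}.\tag{2}$$
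Inequality (2) is stated in their Section 4.3. Inequality (1) is the sum of two estimates. Their Appendix A bounds the maxima over blocks of values of $n$ for the MOSS index, with total $20\sqrt{\pi/8}\sqrt{K/s}$. Part 3 of their Section 5 bounds the sum over $n\le(s/K)^{1/5}$ for the KL index by $3\sqrt{\pi}\sqrt{K/s}$.

### 3.3 Running Minima Determine the Order of the Pulls

Fix an epoch $i$, the seed, the record $\mathcal H_i$, and an infinite sequence of further rewards for each arm. Let $I_{a,j}$ be the index of arm $a$ after $j\ge0$ further pulls, computed with the functions of epoch $i$. For $n\ge1$, define the *level*
$$L_a(n)=\Bigl(\min_{0\le j<n}I_{a,j},\ -a\Bigr).$$
Levels are ordered lexicographically, so levels of distinct arms are never equal. The level $L_a(n)$ is non-increasing in $n$. It involves only the first $n-1$ further rewards of arm $a$, and none of the other arms.

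**Lemma 7.** *If $a\ne b$ and $L_a(n)>L_b(m)$, then arm $b$ cannot receive its $m$-th pull of the epoch before arm $a$ has received its $n$-th.*

*Proof.* Let $j<m$ attain the minimum in $L_b(m)$. Suppose that $a$ has received $k$ pulls in the epoch when $b$ receives its $(j+1)$-th. Then $(I_{a,k},-a)<(I_{b,j},-b)=L_b(m)<L_a(n)$, which forces $k\ge n$. ∎

## 4. Proofs of the Upper Bounds in Theorems 1 and 2

We show that Leader-Clock has ratio at most $c$ whenever
$$\mathbb E\Bigl[\max\bigl\{u,\ \Theta,\ (\beta-\Theta)\mathbf 1\{\Theta\le u\}\bigr\}\Bigr]\le cu\qquad\text{for all }u\ge1 .\tag{3}$$
At $u=1$, this condition gives $\mathbb E[\Theta]\le c$.

Fix a problem, a sub-optimal arm $b$ and $x\in(\mu_b,\mu^\star)$. Let $2\varepsilon$ be the smallest non-zero difference between two means. For an arm whose mean is not minimal, write $W_a=W_a(\mu_a-\varepsilon)$. These variables are independent and integrable.

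Call epoch $i\ge2$ *good* if $2\delta_i\le\min\{\varepsilon,\mu^\star-x\}$ and
$$|\hat\mu_{a,n}-\mu_a|\le\delta_i/4\qquad\text{for all }a\text{ and all }n>f_{i-1}.$$
For large $i$, this fails with probability at most $2K\exp(-T_{i-1}^{1/5}\delta_i^2/8)$. Since $T_{i+1}$ is bounded by a fixed power of $T_{i-1}$, the total length of the epochs that are not good is integrable. The leader has at least $T_i/K\ge4f_i$ pulls, so $|m_i-\mu_\ell|\le\delta_i/4$ in a good epoch.

*Part 1: Sub-optimal pulls other than tests.* Let $M$ count the sub-optimal pulls of the entire run, excluding the tests made in good epochs. We prove that $\mathbb E[M]<\infty$.

Consider a good epoch. A challenger with $\mu_a\le\mu_\ell$ has index $-\infty$ under rule 2, so it is not pulled under that rule. For a challenger with $\mu_a>\mu_\ell$, we have $m_i+\delta_i\le\mu_a-\varepsilon$, and its index under rule 2 is $\hat\mu_a(t)-h_i$. Lemma 5 therefore gives, for such a challenger,
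$$h_i\le\ln W_a,\qquad z_a(t)\le\ln W_a,\qquad U_a(t)\ge-\ln W_a .\tag{4}$$

If a sub-optimal leader is pulled, then $-\ln N_\ell(t)\ge U_\ell(t)\ge U_{a^\star}(t)\ge-\ln W_{a^\star}$. Each arm thus receives at most $W_{a^\star}$ such pulls in the whole run.

Suppose now that a sub-optimal challenger $a$ is pulled under rule 2. Then $\mu_\ell<\mu_a<\mu^\star$. Arm $a^\star$ is not under rule 2, since its index would exceed that of $a$. It is thus under rule 3, with index at most $\hat\mu_a(t)-h_i<1-h_i$. So value (b) is not available to it, and (4) gives
$$\ln T_{i+1}<z_{a^\star}(t)+h_i\le\ln(W_{a^\star}W_a).$$
All such pulls of $a$ occur in the first $W_{a^\star}W_a$ rounds. This product is integrable by independence, which proves $\mathbb E[M]<\infty$.

At time $T_i$, a sub-optimal arm has at most $M+f_i$ pulls, while the leader has at least $4f_i$. Therefore
$$\text{if the leader of epoch }i\text{ is sub-optimal, then }f_i\le M.\tag{5}$$

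*Part 2: $h_i=\Theta\ln T_i$ with probability tending to $1$.* With probability tending to $1$, epochs $i-1$ and $i$ are good and $M<f_{i-1}$. By (5), both leaders are then optimal. We work on this event.

In epoch $i-1$, the challengers are only pulled for tests, and so at most $Kf_{i-1}\le T_i/8$ times. The leader is therefore pulled at some time when $C(t)>T_i/2$. At that time, value (c) is available to no challenger under rule 3. Each of them has $z_a(t)>\Theta\ln T_i$. Its index is then below $-\ln T_i$, so it is not pulled again in that epoch.

Consequently, every arm satisfies
$$N_a(T_i)\,\mathcal K_{\inf}(\hat\nu_a(T_i),m_{i-1})>\Theta\ln T_i\qquad\text{or}\qquad N_a(T_i)>f_{i-1}.$$
In the first case we use $m_{i-1}\le\mu^\star+\delta_i/4\le m_i+\delta_i$. In the second case $\hat\mu_a(T_i)\le m_i+\delta_i/2$, so (K1) gives
$$N_a(T_i)\,\mathcal K_{\inf}(\hat\nu_a(T_i),m_i+\delta_i)\ge f_{i-1}\delta_i^2/2,$$
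which exceeds $\Theta\ln T_i$ for large $i$. Hence $h_i=\Theta\ln T_i$.

*Part 3: Counting the tests.* By (5), arm $b$ undergoes at most $M$ tests in epochs with a sub-optimal leader. In a good epoch $j$ with an optimal leader we have $m_j\ge x$. It thus suffices to bound $z_b(t)$ at the tests and to apply Lemma 6.

A test in epoch $j$ requires $U_b(t)\ge-\ln C(t)\ge-\ln t$. In particular, it requires $z_b(t)\le\Theta\ln T_{j+1}$. Let $T_i<T\le T_{i+1}$.

If $T\ge T_{i+1}/2$, we take $B_T=\Theta\ln T_{i+1}$, whose mean is at most $c\ln(2T)$.

If $T<T_{i+1}/2$, we keep this choice on the event $\{h_i\ne\Theta\ln T_i\}$, which contributes $o(\ln T)$ by Part 2. Outside this event, we use the fact that value (c) cannot yet trigger a test in epoch $i$. We may take
$$B_T=\max\Bigl\{\ln T,\ \Theta\ln T_i,\ (\ln T_{i+1}-\Theta\ln T_i)\,\mathbf 1\{\Theta\ln T_i\le\ln(eT)\}\Bigr\}.$$
The three terms account for value (a), the earlier epochs, and value (b). Since $\ln T_{i+1}\le(\beta+o(1))\ln T_i$, condition (3) with $u=\ln(eT)/\ln T_i$ gives $\mathbb E[B_T]\le(c+o(1))\ln T$. The ratio is at most $c$.

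*Part 4: Choice of $\Theta$.* The constant $\Theta=c\ge1$ satisfies (3) when $\beta\le c+c^2$. This covers the deterministic claim and the case $\beta\le2$.

For $\beta>2$, let $c=g^{-1}(\beta)$ and define $v\in(1,\beta/2)$ by $\beta-2v=(\beta-2)e^{-2/c}$. We give $\Theta$ the density
$$y\mapsto\frac c{\beta-2y}\qquad\text{on }[1,v],\tag{6}$$
which integrates to $1$. The equation $\beta=g(c)$ yields
$$\mathbb E[\beta-2\Theta]=c(v-1)=\tfrac c2(\beta-2)(1-e^{-2/c})=\beta-2c,$$
so $\mathbb E[\Theta]=c$. Note also that $\beta-\Theta>v$.

For $u\le v$, the maximum in (3) equals $\Theta+(\beta-2\Theta)\mathbf 1\{\Theta\le u\}$, whose mean is $c+c(u-1)=cu$. For $u>v$, the maximum is at most $(u/v)(\beta-\Theta)$, whose mean is $cu$ by the case $u=v$. This proves the upper bounds of Theorem 1.

*Part 5: Two arms.* Assume $\ln T_{i+1}=o(T_i)$. We do not thin the schedule, except to ensure $T_1\ge2$. We keep epoch $0$ and the choice of the leader. The leader now has index $-\ln N_\ell(t)$, and the challenger has index $-z_a(t)$.

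Let $\delta=\min\{\varepsilon,\mu^\star-x\}$. The epochs with $|m_i-\mu_\ell|>\delta$ have expected total length at most $\sum_i4T_{i+1}e^{-\delta^2T_i}<\infty$. In the other epochs, $b$ is pulled as a leader only if $N_b(t)\le W_{a^\star}$. It is pulled as a challenger only if $N_b(t)\mathcal K_{\inf}(\hat\nu_b(t),x)\le\ln t$. Lemma 6 with $B_T=\ln T$ gives ratio $1$. ∎

## 5. Proofs of the Lower Bounds in Theorems 1 and 2

Consider a policy with finite ratio $c$. In the *base problem*, arm $1$ always pays $1/2$ and the other arms are null. The pull counts $k_a(t)$ in this problem are functions of the seed.

For $\underline p\in[0,1)^K$, let $\underline\nu(\underline p)$ be the problem in which each reward of arm $a$ is independently replaced by $1$ with probability $p_a$. Unspecified coordinates of $\underline p$ are zero.

Fix $\tau=T_i$, and let $\omega_{a,j}$ be independent uniform variables on $[0,1]$. We write $L_a^p(n)$ for the level of arm $a$ computed from the base record $\mathcal H_i$, when its $j$-th further reward is replaced by $1$ exactly if $\omega_{a,j}<p$. All these levels live on one probability space, so comparisons obtained in different problems can be chained.

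*Part 1: Three comparisons.* Let $m,s$ be positive integers with $2m<s$ and $\tau+2s\le T_{i+1}$. Set $t=\tau+2m$ and $n_b=k_b(t)-k_b(\tau)+1$, so that $n_b\le s$.

In the base problem, the null arms receive $O(\ln t)$ pulls in expectation up to time $t$. By Markov's inequality, with probability at least $1-O(\ln t)/m$, arm $1$ receives at least $m$ of the pulls in rounds $\tau+1,\dots,t$. Arm $b$ receives only $n_b-1$ of them. On this event, Lemma 7 gives
$$L_1^0(m)>L_b^0(n_b)\qquad\text{for all }b\ge2 .\tag{7}$$

Now suppose that $b$ is the only optimal arm of $\underline\nu(\underline p)$, and let $a\ne b$. Let $S$ be the expected number of sub-optimal pulls in the first $\tau+2s$ rounds of that problem, and set $\Pi=\prod_j(1-p_j)^{k_j(\tau)}$. For $1\le n\le s$,
$$\mathbb E\bigl[\Pi\,\mathbf 1\{L_a^{p_a}(n)>L_b^{p_b}(s)\}\bigr]\le S/n,\tag{8}$$
$$\mathbb E\bigl[\Pi\,(1-p_b)^{n_b-1}\,\mathbf 1\{L_a^{p_a}(s)>L_b^0(n_b)\}\bigr]\le S/s.\tag{9}$$

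To prove (8), condition on $\xi$. The run on $\underline\nu(\underline p)$ reproduces the base record up to time $\tau$ with probability $\Pi$, and its further rewards are independent of this event. Suppose that $L_a(n)>L_b(s)$. In the next $2s$ rounds, either $b$ receives fewer than $s$ pulls, or $a$ receives at least $n$ by Lemma 7. In both cases there are at least $n$ sub-optimal pulls.

To prove (9), condition on $\xi$ and $(\omega_{a,j})_j$. With probability $(1-p_b)^{n_b-1}$, none of the first $n_b-1$ further rewards of $b$ is replaced. In that case $L_b^{p_b}(s)\le L_b^0(n_b)$. So (9) follows from (8) with $n=s$.

*Part 2: A constraint on pairs of null arms.* Let $K\ge3$. There is nothing to prove if $\beta\le2$, so fix $2<\gamma<\beta$. We let $\tau=T_i\to\infty$ along indices with $T_{i+1}\ge3\tau^\gamma$. Fix $u\in[1,\gamma)$ and $\eta\in(0,1)$, and take $m=\lceil\tau^u\rceil$ and $s=\lfloor\tau^\gamma\rfloor$. We claim that, with probability tending to $1$,
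$$\min_{d\ge2}k_d(\tau)\le(u-\eta)\log_2\tau\quad\Longrightarrow\quad k_a(\tau)+k_b(t)>(\gamma-\eta)\log_2\tau\ \text{ for all distinct }a,b\ge2 .\tag{10}$$

Choose $\theta>1$ with $\theta(\gamma-\eta)<\gamma$, which also implies $\theta(u-\eta)<u$. Choose $1/2<p<q<r=1-2^{-\theta}$. For null arms $d\ne a$ and $a\ne b$, each of the following events has vanishing probability:

1. $k_d(\tau)\le(u-\eta)\log_2\tau$ and $L_1^0(m)>L_d^p(s)$;
2. $k_d(\tau)+k_a(\tau)\le(\gamma-\eta)\log_2\tau$ and $L_d^p(s)>L_a^q(s)$;
3. $k_a(\tau)+k_b(t)\le(\gamma-\eta)\log_2\tau$ and $\max\{L_a^p(s),L_a^q(s)\}>L_b^0(n_b)$.

For the first, apply (8) with $p_d=p$; on the event, $\Pi\ge\tau^{-\theta(u-\eta)}$. For the second, apply (8) with $(p_d,p_a)=(p,q)$. For the third, apply (9) with $(p_a,p_b)=(p,r)$ and with $(q,r)$. On the last two events, the weights in (8) and (9) are at least $\tau^{-\theta(\gamma-\eta)}$. Only finitely many fixed problems are involved, so $S=O(\ln\tau)$ in all cases.

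Suppose that (7) holds and that none of these events occurs, but that (10) fails for a pair $(a,b)$. Let $d\ge2$ minimize $k_d(\tau)$. Excluding the first event and using (7), we get
$$L_d^p(s)>L_1^0(m)>L_b^0(n_b).$$
If $d=a$, the third event occurs. If $d\ne a$, then $k_d(\tau)\le k_b(t)$. Excluding the second event then gives $L_a^q(s)>L_d^p(s)$, and the third event occurs again. This contradiction proves (10).

*Part 3: Conclusion of the proof of Theorem 1.* Let $\bar k(t)$ be the average of $k_2(t),\dots,k_K(t)$. A null arm has $\mathcal K_{\inf}$ equal to $\ln2$ at $1/2$, so $\mathbb E[\bar k(t)]\le(c+o(1))\log_2t$. The variables $Y_\tau=\bar k(\tau)/\log_2\tau$ are therefore tight. Along a subsequence, which does not depend on $u$ or $\eta$, they converge in distribution to some $Y\ge0$.

We average (10) over the pairs $(a,b)$ and use $\bar k(t)\ge\bar k(\tau)$ to get
$$\mathbb E\bigl[Y_\tau+(\gamma-\eta-2Y_\tau)^+\mathbf 1\{Y_\tau<u-\eta\}\bigr]\le cu+o(1).$$
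The integrand is a non-negative lower semi-continuous function of $Y_\tau$. The portmanteau theorem, followed by $\eta\downarrow0$, yields
$$\mathbb E\bigl[Y+(\gamma-2Y)^+\mathbf 1\{Y<u\}\bigr]\le cu\qquad\text{for all }u\in[1,\gamma).\tag{11}$$

For a deterministic policy, $Y$ is a constant $y\le c$. Either $y\ge\gamma$, or we let $u\downarrow\max\{y,1\}$ and obtain $\gamma-y\le c^2$. In both cases $\gamma\le c+c^2$.

For a general policy, let $c'=g^{-1}(\gamma)$. Define $v$ and $\Theta$ as in (6), with $(\gamma,c')$ in place of $(\beta,c)$. The function $\Phi(y)=(v-y)/(\gamma-2y)$ decreases on $[1,v]$ from a value below $1/2$ to $0$. Let $\lambda$ be the probability measure on $[1,v]$ with $\lambda((y,v])=\Phi(y)$; it has an atom at $1$. Its mean is
$$1+\int_1^v\Phi(y)\,dy=1+\frac{\mathbb E[v-\Theta]}{c'}=\frac v{c'} .$$
The quantity $y+(\gamma-2y)^+\lambda((y,\infty))$ equals $\gamma-y$ for $y<1$, equals $v$ on $[1,v]$, and equals $y$ for $y>v$. It is thus always at least $v$. Integrating (11) against $\lambda(du)$ gives $v\le cv/c'$, that is, $c\ge g^{-1}(\gamma)$.

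Letting $\gamma\uparrow\beta$ proves both lower bounds. For $\beta=\infty$, it contradicts $c<\infty$. ∎

*Part 4: Conclusion of the proof of Theorem 2.* Let $K=2$, and suppose that $T_{i+1}\ge3e^{\gamma T_i}$ for some $\gamma>0$ and infinitely many $i$. Along these indices, take $s=\lfloor e^{\gamma\tau}\rfloor$ and $m=\lceil e^{\sqrt\tau}\rceil$. Then $S=O(\tau)$ in each fixed problem. By Markov's inequality, $k_2(\tau)\le\tau^{1/3}$ and $k_2(t)\le\tau^{2/3}$ with probability tending to $1$. We work on this event.

Choose $w\in(0,1/2)$ with $1-w>e^{-\gamma}$, and let $p=1/2+w/4$. We use three problems.

- For $\underline p=(0,p)$, arm $2$ is optimal and $\Pi\ge4^{-\tau^{1/3}}$.
- For $\underline p=(w,p)$, arm $1$ is optimal and $\Pi\ge(1-w)^\tau4^{-\tau^{1/3}}$.
- For $\underline p=(w,3/4)$, arm $2$ is optimal and the weight in (9) is at least $(1-w)^\tau4^{-\tau^{2/3}}$.

Apply (8) in the first two problems, and use (7). With probability tending to $1$,
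$$L_1^w(s)>L_2^p(s)>L_1^0(m)>L_2^0(n_2).$$
But (9) in the third problem shows that $L_1^w(s)>L_2^0(n_2)$ has vanishing probability. So no finite ratio is possible. ∎

## 6. Proofs of Theorems 3 and 4

*Part 1: Upper bounds for retuned KL-UCB-Switch.* Let $T_i<T\le T_{i+1}$. We may assume $T\ge K$. The first $K$ rounds cost at most $\sqrt{KT}$. As in Bubeck and Liu (2013), a later pull of arm $a$ in round $t+1$ satisfies
$$\Delta_a\le\bigl(\mu^\star-U_{a^\star}(t)\bigr)+\bigl(U_a(t)-\mu_a\bigr).$$
The parameter $s$ in use lies between $t$ and $T_{i+1}$. By (1), the first terms contribute at most $\sum_{t<T}18\sqrt{K/t}\le36\sqrt{KT}$.

As a function of $\ln x$, the function $\varphi$ is non-decreasing and $2$-Lipschitz. With $n=N_a(t)$, we thus have
$$U_a(t)\le V^{\rm M}_{a,T,n}+\sqrt{\ln(T_{i+1}/T)/n}.$$
Each pair $(a,n)$ is pulled at most once, and $\sum_a\sum_{n\le N_a(T)}n^{-1/2}\le2\sqrt{KT}$. By (2), the second terms contribute at most $\bigl(7+2\sqrt{\ln(T_{i+1}/T)}\bigr)\sqrt{KT}$. This proves the upper bound of Theorem 3.

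For the ratio, assume $\beta<\infty$, and fix a sub-optimal arm $b$ and $x\in(\mu_b,\mu^\star)$. If $U_{a^\star}(t)<x$, then $n\mathcal K_{\inf}(\hat\nu_{a^\star,n},x)>\ln_+(t/(Kn))$ for some $n$, so $t\le KW_{a^\star}(x)$. In the other rounds, a pull of $b$ requires $U_b(t)\ge x$. Write $n=N_b(t)$.

Under the MOSS index, the bonus tends to $0$ uniformly as $s\to\infty$, because $n>(s/K)^{1/5}$. After a deterministic time, such a pull therefore requires $\hat\mu_{b,n}\ge(\mu_b+x)/2$. This holds for an integrable number of values of $n$.

Under the KL index, the pull requires $n\mathcal K_{\inf}(\hat\nu_{b,n},x)\le\varphi(T_{i+1}/K)\le(\beta+o(1))\ln T$. Lemma 6 shows that the ratio is at most $\beta$.

*Part 2: Problems that a synchronization cannot distinguish.* Fix $\tau=T_i$, $\mu\in[1/4,3/4]$, $\varepsilon\in(0,1]$ and a set $\mathcal A$ of at least two arms. In the new base problem, the arms of $\mathcal A$ are Bernoulli with mean $\mu$ and the others are null. A *neighbor* shifts each mean in $\mathcal A$ by at most
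$$w=\frac{\varepsilon}{32\sqrt{K\tau}} .$$
Its *hybrid run* follows the base problem up to time $\tau$ and the neighbor afterwards. From now on, $L_a^x(n)$ is the level computed from the base record and the further rewards $\mathbf 1\{\omega_{a,j}<x\}$.

The true and hybrid runs differ only through the law of $(\xi,\mathcal H_i)$. Their divergence is at most $\tau w^2/(\mu(1-\mu))$. By Pinsker's inequality, they are within $\varepsilon$ in total variation.

Their likelihood ratio is a product of factors $1+h\zeta$, one for each pull of an arm of $\mathcal A$. Here $h$ is the shift of that arm, $X$ is the reward, and $\zeta=(X-\mu)/(\mu(1-\mu))\in[-4,4]$. Let $D_a$ be the sum of the values $\zeta$ of arm $a$ up to time $\tau$. Orthogonality of martingale increments gives $\mathbb E[D_a^2]\le16\,\mathbb E[N_a(\tau)]$, so $\mathbb E\sum_a|D_a|\le4\sqrt{K\tau}$. The event
$$G=\Bigl\{w\sum_a|D_a|\le1/8\Bigr\}$$
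therefore has probability at least $1-\varepsilon$. On $G$, the inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ shows that the likelihood ratio of every neighbor is at least $e^{-1/8-16w^2\tau}\ge1/2$. So the expected regret of a hybrid run, restricted to $G$, is at most $2\overline R_T$.

Let $a\in\mathcal A$, let $\mu-w\le x<y\le\mu+w$, and let $n\ge\tau$ satisfy $2Kn\le T_{i+1}$. Then
$$\sum_{b\in\mathcal A\setminus\{a\}}\mathbb P\bigl[G,\ L_b^x(n)>L_a^y(2n)\bigr]\le\frac{2\,\overline R_{2Kn}}{(y-x)\,n}.\tag{12}$$
To see this, give mean $y$ to arm $a$ and mean $x$ to the rest of $\mathcal A$. Consider the $(K+1)n$ rounds after $\tau$, which end by time $2Kn$. If $a$ receives $2n$ pulls, every arm $b$ with $L_b^x(n)>L_a^y(2n)$ receives at least $n$. Otherwise, the other arms receive more than $(K-1)n$ pulls in total. Each of these pulls costs at least $y-x$.

*Part 3: The lower bound of Theorem 3.* Take $\mathcal A=\{1,\dots,K\}$, $\mu=1/2$ and $\varepsilon=1/4$. We may assume $T_{i+1}\ge K$. Let $C$ be $20$ times the maximum in the theorem, so that $C\ge1$. Below, $A_1$ and $A_2$ are numerical constants. Set
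$$n_0=\bigl\lceil(1200\,C/w)^2\bigr\rceil,\qquad n_j=2^jn_0,\qquad x_0=\tfrac12-w,\qquad x_{j+1}=x_j+\tfrac w7\,2^{-j/4}.$$
Then $n_0\ge\tau$, and all $x_j$ are below $1/2$ because $\sum_j2^{-j/4}<7$.

Suppose first that $2Kn_2\le T_{i+1}$, and let $J\ge2$ be the largest integer with $2Kn_J\le T_{i+1}$. Start from any arm $a_J$. By (12), we can successively choose $a_j\ne a_{j+1}$, for $j=J-1,\dots,0$, such that
$$\mathbb P\bigl[G,\ L_{a_j}^{x_j}(n_j)>L_{a_{j+1}}^{x_{j+1}}(n_{j+1})\bigr]\le\frac{6C}{(x_{j+1}-x_j)\sqrt{n_j}}\le\frac{42}{1200}\,2^{-j/4}.$$
These probabilities sum to less than $1/4$. Since $a_0\ne a_1$, we can choose $j\in\{0,1\}$ with $a_j\ne a_J$. By transitivity,
$$\mathbb P\bigl[G,\ L_{a_j}^{x_j}(n_j)<L_{a_J}^{x_J}(n_J)\bigr]\ge\tfrac12 .$$

Now replace $x_j$ by $1/2+w$ in this event. Only the first $n_j-1$ further rewards of $a_j$ are involved, so the divergence between the two laws is at most $20n_1w^2\le A_1C^2$. Data processing and the bound $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ show that the new event has probability at least $\frac14e^{-2A_1C^2}$.

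Consider the neighbor with mean $1/2+w$ at $a_j$ and mean $x_J$ elsewhere. On the new event, Lemma 7 shows that the optimal arm receives fewer than $n_j\le n_J/2$ of the $n_J$ pulls after time $\tau$. Hence
$$\frac{w\,n_J}8\,e^{-2A_1C^2}\le2\,\overline R_{\tau+n_J}\le2C\sqrt{2Kn_J}.$$
Since $T_{i+1}<4Kn_J$ and $w^{-2}=128^2K\tau$, we get $T_{i+1}\le e^{A_2C^2}K^3\tau$. If instead $2Kn_2>T_{i+1}$, this bound follows directly from the definition of $n_2$. Solving for $C$ proves the claim. ∎

*Part 4: The lower bound of Theorem 4.* Let $K\ge3$, and suppose that a policy with $\overline R_T\le T^{1/2+o(1)}$ has ratio $c<\beta$. Choose $u>1$ and $cu<\theta<\gamma<\gamma'<\beta$. Let $\tau=T_i\to\infty$ along indices with $T_{i+1}\ge\tau^{\gamma'}$. Set $n=\lceil\tau^u\rceil$ and $s=2^Qn$, where $Q=O(\ln\tau)$ is the smallest integer with $s\ge\tau^\gamma$.

Let $\mathbb P_x$ refer to the problem in which arms $1$ and $2$ are Bernoulli with mean $x$ and the others are null. Let $E$ be the event that both of the following hold:

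- arms $1$ and $2$ together receive at least $3n$ of the first $4n$ pulls;
- in some round of $(4n,s]$, a null arm with at most $\ln^2\tau$ earlier pulls is pulled.

We first show that, for every $x\in(0,1)$,
$$\liminf\mathbb P_x[E]\ge1-cu/\theta>0.\tag{13}$$
The first condition has probability tending to $1$. Write $k_x=\ln\frac1{1-x}$, and apply Markov's inequality to the average count of the null arms. With probability at least $1-cu/\theta-o(1)$, some null arm $b$ has $N_b(4n)\le\theta\ln\tau/k_x$.

On the other hand, $\mathbb P_x[N_b(s)\le\theta\ln\tau/k_x]\to0$ for each null arm $b$. Indeed, make $b$ Bernoulli with a mean $p>x$ such that $\theta k_p/k_x<\gamma$. This multiplies the probability of the event by at least $\tau^{-\theta k_p/k_x}$. In the modified problem the probability is $O((\ln s)/s)$, since $b$ is the only optimal arm there. This proves (13).

We now show that $E$ is unlikely for most $x$. Apply Part 2 with $\mathcal A=\{1,2\}$, $\varepsilon=1/\ln\tau$ and any $\mu\in[1/4,3/4]$. Let $J=\lceil\ln^3\tau\rceil$ and $x_j=\mu+jw/J$ for $1\le j\le J$. Consider the open intervals of levels
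$$\mathcal I_j=\Bigl(\max_{a\le2}L_a^{x_j}(s),\ \max_{a\le2}L_a^{x_j}(n)\Bigr).$$

For $j<j'$ and $a\le2$, start from $L_a^{x_j}(n)$ and apply (12) $Q$ times. At each step we change the arm, double the count, and raise the mean by $(x_{j'}-x_j)/Q$. Each comparison fails on $G$ with probability at most
$$\frac{2JQ}w\max_{n\le n'\le s}\frac{\overline R_{2Kn'}}{n'}\le\tau^{(1-u)/2+o(1)} .$$
There are at most $2J^2Q$ comparisons. When all of them succeed, $\max_aL_a^{x_j}(n)<\max_aL_a^{x_{j'}}(s)$ for all $j<j'$. So the intervals $\mathcal I_j$ are pairwise disjoint with probability $1-o(1)$, uniformly in $\mu$.

Suppose that the hybrid run with means $x_j$ satisfies $E$, through the $q$-th pull of the epoch of a null arm $b$. Then $q\le1+\ln^2\tau$. Before that pull, one of the arms $1$ and $2$ has received $n$ pulls in the epoch, because $3n-\tau\ge2n$. Neither has received $s$. By Lemma 7, $L_b^0(q)\in\mathcal I_j$.

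There are at most $K(1+\ln^2\tau)$ such levels $L_b^0(q)$, and they do not depend on $j$. When the intervals are disjoint, at most that many hybrid runs satisfy $E$. The total variation bound of Part 2 then gives, uniformly in $\mu$,
$$\frac1J\sum_{j=1}^J\mathbb P_{\mu+jw/J}[E]\le\frac{K(1+\ln^2\tau)}J+o(1)\longrightarrow0 .$$
Integrating over $\mu\in[1/4,3/4]$ yields $\int_{1/3}^{2/3}\mathbb P_x[E]\,dx\to0$. This contradicts (13) by Fatou's lemma. ∎

## 7. Reflections on the Thresholds and on Their Scope

### 7.1 Why the Exponent 2?

The leader's pull count is a reliable clock as long as the leader keeps being pulled. The clock stops when a challenger takes over, and this is harmful only if a third arm is better still. Two arms must then both have looked worse than they are.

At time $\tau$, optimal exploration makes each of these accidents about as likely as $1/\tau$. Together they have probability about $\tau^{-2}$, which pays for an epoch of length $\tau^2$.

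With two arms there is no third arm to starve. The only remaining danger is a wrong estimate of the leader's mean, which is exponentially unlikely in $\tau$.

### 7.2 Why Do the Two Viewpoints Conflict?

Leader-Clock ignores improvements smaller than $\delta_i$. A nearly minimax policy must soon react to differences of order $\tau^{-1/2}$, which the last synchronization could not detect. Its indices then cannot also keep time, as the disjoint intervals $\mathcal I_j$ show. On the problems used in that proof, the exploration needed at the end of an epoch has to be done near its beginning.

### 7.3 What Remains Open

Our schedules are fixed in advance, and the lower bounds do not cover data-dependent synchronization times. The distribution-dependent bounds are asymptotic. We have not determined the correct dependence on $K$ inside the logarithm of Theorem 3, nor the best ratio under an intermediate constraint $\overline R_T\le T^\alpha$ with $1/2<\alpha<1$.
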